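\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\La}{\Lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tl}{\underline{\tau}}
\newcommand{\tu}{\overline{\tau}}

\title{A sharp threshold for learning the complete graph of a Gaussian graphical model with unobserved variables}
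\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian graphical model with no edges between unobserved variables, each unobserved variable subtracts a sparse rank-one matrix from the precision matrix of the observed ones. Learning the complete graph amounts to separating all these terms. Vinyes and Obozinski proposed a convex program for this task. They proved that it succeeds when the latent variables have disjoint neighborhoods of a known common size $k$, which allows at most $p/k$ latent variables for $p$ observed ones.

We determine how much such programs can recover when the latent edges are random. The neighborhoods may overlap, and their expected sizes $k_i$ are unknown and may range from polylogarithmic in $p$ to order $p^{1/4}$. With the weight $\sqrt{k\log(p/k)}$ on blocks of size $k$, exact recovery has a sharp threshold at
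\[
\sum_i k_i\log(p/k_i)=p^2/4 .
\]
The program therefore identifies nearly quadratically many latent variables from second moments, within a logarithmic factor of the parameter count. No other nondecreasing weights improve the constant $1/4$ uniformly over a wide range of degrees. Weights tuned to the degrees gain at most a factor of two.
\end{abstract}

\section{Introduction}

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix. A hidden variable creates spurious edges between all of its neighbors. Chandrasekaran, Parrilo and Willsky \cite{CPW} remove this confounding by splitting the marginal precision matrix into a sparse part and a low-rank part. Their method requires few latent variables, and it returns only their combined effect.

Vinyes and Obozinski \cite{VO} asked for the complete graph, including the neighbors of each latent variable. They replaced the trace norm by a gauge whose atoms are sparse rank-one matrices, and proved exact recovery for disjoint neighborhoods of equal size. Their experiments also succeeded with overlaps and with unequal sizes. To handle unequal sizes they penalized atoms of size $k$ by $\sqrt k$, a choice made on empirical grounds. This leaves two questions. How large a hidden graph can the convex program recover? And which weights should it use?

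We answer both for random latent edges. The relevant quantity is the description length $D=\sum_i k_i\log(p/k_i)$ of the latent part of the graph. With square-root weights, corrected by a logarithm, the program recovers the whole graph if $D\le(1-\eta)p^2/4$ and fails if $D\ge(1+\eta)p^2/4$. These weights are minimax optimal, constant included. For equal degrees the critical number of latent variables is
\[
h=\frac{p^2}{4k\log(p/k)} .
\]
At that point latent variables far outnumber observed ones, and every pair of observed variables has about $k/(4\log(p/k))\gg1$ common latent neighbors. Their combined effect is neither sparse nor of low rank.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:convex} define the model and the program. Section~\ref{sec:id} states the theorems and the optimality conditions, and Section~\ref{sec:proofs} proves the theorems. All lemmas and propositions are proved in the appendices.

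\section{Related Work}\label{sec:related}

Sparse plus low-rank decompositions were analyzed through tangent spaces and dual certificates in \cite{CSPW,CPW}. Gauges built on sparse rank-one atoms are due to Richard, Obozinski and Vert \cite{ROV}, who bounded the statistical dimension at a single atom. The underlying cone consists of the matrices of bounded factor width \cite{BCPT,JMP}. The program studied here, including its weighted form, comes from \cite{VO}. The guarantee given there is deterministic and needs disjoint supports.

Outside convex methods, the closest result is that of Abrahamsen and Rigollet \cite{AR}. Their combinatorial algorithm recovers a sparse Bernoulli--Gaussian matrix $U$ from $UU^\top$ plus a diagonal, in polynomial time, when $h\lesssim p^2/k^2$ in our notation. It relies on entries that come from a single column of $U$, and they point out the gap to the parameter count. Boolean factors with $h\lesssim p$ are treated in \cite{CSTZ}. Bresler et al.\ \cite{BGPY} find the critical exponents for recovering a random hypergraph with edges of constant size from its projection, which is still sparse at the threshold. Criteria for identifying sparse loadings with a \emph{known} support are given in \cite{SKPD}.

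Our threshold is an analogue of the Donoho--Tanner law $2s\log(N/s)$ for $\ell_1$ minimization \cite{DT}. Here the dictionary is itself the unknown, and there is no independent measurement matrix. Three ideas in the proofs have well-known ancestors. We reserve independent randomness as in the golfing scheme \cite{Gross}. We repair a certificate on a small exceptional set as in \cite{CT}. The converse uses the net argument for the inradius of random polytopes \cite{LPRT}.

\subsection*{Notations}

We write $[p]=\{1,\dots,p\}$, $\La=\log p$ and $\ell(k)=\log(p/k)$. For a vector or matrix $X$, $X_V$ is $X$ with the rows outside $V$ set to zero, $X_{J,J'}$ is a submatrix, and $|X|$ is the entrywise absolute value. The norm $\|\cdot\|$ is the Euclidean or operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The largest operator norm of an $m\times m$ submatrix, principal or not, is $\|X\|_{(m)}$.

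Limits are taken as $p\to\infty$, with $\eta\in(0,1)$ fixed. Constants $c,C>0$ depend only on fixed parameters. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one, and \emph{with overwhelming probability} (w.o.p.) if it fails with probability $p^{-\omega(1)}$.

\section{Gaussian Graphical Models with Many Latent Variables}\label{sec:model}

Let $(X_O,X_H)$ be a centered Gaussian vector with $p$ observed and $h$ latent coordinates, and let $K$ be its precision matrix. As in \cite{VO}, $K_{HH}$ is diagonal. The precision matrix of $X_O$ is then
\[
M=K_{OO}-K_{OH}K_{HH}^{-1}K_{HO}=S^*-\sum_{i=1}^h s_i\,u^i{u^i}^\top ,
\]
where $S^*=K_{OO}$, $s_i>0$, and $u^i$ is proportional to column $i$ of $K_{OH}$.

Let $U=[u^1,\dots,u^h]$ and let $\cE\subset[p]\times[h]$ be its support. Latent variable $i$ has neighborhood $I_i=\{j:U_{ji}\ne0\}$ and degree $d_i=|I_i|$. We put $\partial j=\{i:j\in I_i\}$. Let $F$ be the graph of $S^*$, and $F(j)$ the set of neighbors of $j$ in $F$.

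\begin{assumption}\label{as:U}
Let $k_-,k_+$ be integers with $\La^{10}\le k_-$ and $k_+\le p^{1/4}$, and let $k_1,\dots,k_h\in[2k_-,k_+/2]$. Then
\[
U_{ji}=b_{ji}\,a_{ji}\,\varepsilon_{ji}/\sqrt{k_i},
\]
with all factors independent. Here $b_{ji}$ is Bernoulli$(k_i/p)$ and $\varepsilon_{ji}$ is a uniform sign. The magnitudes $a_{ji}>0$ have a fixed common law with $\EE a^2=1$ and $\tl\le a^2\le\tu$, where $\tl(1+1/\tu)>1$.
\end{assumption}

\begin{assumption}\label{as:S}
The off-diagonal sign pattern of $S^*$ is nonrandom, and $F$ has maximal degree $k_0=o(\sqrt{k_-})$.
\end{assumption}

For instance, $\tl=2/3$ and $\tu=3/2$ are allowed. A flatness condition and the bound $k_0\le\sqrt k/7$ also appear in \cite{VO}. The strengths $s_i$, the diagonal of $S^*$ and the magnitudes of its nonzero entries are arbitrary and may depend on $U$. Note that $\EE U_{ji}^2=1/p$. We set
\[
\ell_i=\ell(k_i)\in[\tfrac34\La,\La],\qquad D=\sum_{i=1}^h k_i\ell_i .
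\]

\section{Convex Formulation}\label{sec:convex}

Given weights $w:[p]\to(0,\infty]$ and $\gamma>0$, consider
\begin{equation}\label{eq:P}
\min_{S,(L_I)}\ \gamma\sum_{j\ne l}|S_{jl}|+\sum_{I}w(|I|)\tr L_I
\quad\text{s.t.}\quad M=S-\sum_I L_I,\quad L_I\succeq0 .
\end{equation}
Here $I$ ranges over the nonempty subsets of $[p]$, the matrix $L_I$ is supported on $I\times I$, and an infinite weight forces $L_I=0$. Minimizing over the $L_I$ with their sum fixed gives the gauge $\Omega_w$ of \cite{VO}. That paper also penalizes the diagonal of $S$. Since this diagonal is positive, doing so only adds $\gamma$ to every weight.

The \emph{true decomposition} consists of $S^*$ and the blocks $L_I^*=\sum_{i:I_i=I}s_iu^i{u^i}^\top$. We use
\[
w_\star(m)=\sqrt{m\log(p/m)}\quad\text{for }k_-\le m\le k_+,\qquad w_\star(m)=\infty\quad\text{otherwise}.
\]
This choice requires the range $[k_-,k_+]$, but neither $h$ nor the degrees.

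\section{Identifiability of $S^*$ and of all the latent variables}\label{sec:id}

\begin{theorem}[recovery below the threshold]\label{th:yes}
Under Assumptions~\ref{as:U} and~\ref{as:S}, let $D\le(1-\eta)p^2/4$, $w=w_\star$ and $\gamma=2\sqrt\La$. Then w.h.p.\ the true decomposition is the unique solution of \eqref{eq:P}, and its nonzero blocks are the $h$ matrices $s_iu^i{u^i}^\top$.

On the same event, if $M$ is replaced by any symmetric $\hat M$, every solution satisfies
\begin{equation}\label{eq:stable}
\|\hat S-S^*\|_\infty+\max_I\|\hat L_I-L_I^*\|_F\le p^3\|\hat M-M\|_1 .
\end{equation}
\end{theorem}

\begin{theorem}[failure above the threshold, and optimality of the weights]\label{th:no}
Under Assumption~\ref{as:U}, say that nonrandom weights $w$ \emph{fail} if w.h.p.\ the true decomposition is not a solution of \eqref{eq:P} for any $\gamma$, $S^*$ and $(s_i)$.
\begin{enumerate}
\item[(a)] If $D\ge(1+\eta)p^2/4$, then $w_\star$ fails.
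\item[(b)] If $D\ge(1+\eta)p^2/2$, then every $w$ fails, even one chosen with knowledge of $(k_i)$.
\item[(c)] Let $k_+/k_-\to\infty$, and let $w$ be finite and nondecreasing on $[k_-,k_+]$. Then $w$ fails for some choice of $h$ and $(k_i)$ with $D\le(1+\eta)p^2/4$.
\end{enumerate}
\end{theorem}

Since the diagonal of $S^*$ is unknown, $M$ provides $\binom p2$ equations for the $\sum_id_i$ loadings. With equal degrees, Theorem~\ref{th:yes} is within a factor $2\log(p/k)$ of this count.

One may take for $\hat M$ the inverse of the empirical covariance of $n\ge Cp$ samples. It satisfies $\|\hat M-M\|\le C\|M\|\sqrt{p/n}$ w.h.p.\ \cite{V}. By \eqref{eq:stable}, thresholding the solution then returns the complete graph for $n$ polynomial in $p$ and $\|M\|/\vartheta$, where $\vartheta$ is the least of the $s_i$ and the nonzero $|S^*_{jl}|$. We have not optimized this sample size.

\subsection{An informal derivation of the threshold}

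This subsection is heuristic and is not used in the proofs. A dual certificate must have largest eigenvalue at most $w(m)$ on every principal block of size $m$, with equality on the true blocks. A natural candidate is the off-diagonal part $Q$ of $\sum_iw_\star(d_i)u^i{u^i}^\top$. Its entries have variance $\sigma^2\approx D/p^2$. Gaussian noise of this variance has $m$-sparse eigenvalues of about $2\sigma\sqrt{m\ell(m)}$. This suggests both the weights and the condition $\sigma^2<1/4$.

A local condition gives the same constant. Adding a vertex $j$ to $I_i$ must not pay off, which means $(Qu^i)_j^2\le\ell_i/2$. This fails with probability about $(k_i/p)^{1/(4\sigma^2)}$. If $\sigma^2<1/4$, violations are much rarer than true edges, and one can hope to repair them. If $\sigma^2>1/4$, they outnumber the free parameters.

The difficulty is to repair the violations and to meet all $|\cE|$ equality constraints exactly, at a negligible cost on exponentially many blocks. Both the errors and the linear system to be solved depend on $U$. We will write the errors as a sum of terms, each centered in the signs of a small set $B$ of rows, and cancel each term inside $B^c\times B^c$, where those signs do not occur.

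\subsection{Tangent spaces and optimality conditions}

Call a pair $(j,l)$ \emph{free} if $j\ne l$ and $l\notin F(j)$. Let $\cP$ set to zero all entries that are not free. For $A\subset[p]$, and $Y\in\RR^{p\times h}$ supported on $\cE\cap(A\times[h])$, put
\[
\cA_AY=\cP(YU_A^\top+U_AY^\top).
\]
The range of $\cA_{[p]}$ is the sum of the tangent spaces of the latent terms, taken modulo the tangent space of $S^*$. Our quantitative form of transversality is
\begin{equation}\tag{T$_A$}
\|\cA_AY\|_F\ge c\|Y\|_F\quad\text{for all such }Y.
\end{equation}
The next statement is a weighted and stable version of Proposition~1 of \cite{VO}.

\begin{proposition}\label{pr:suff}
Suppose that the $I_i$ are distinct, that $\|U\|_F\le p$, that $\gamma=2\sqrt\La$, and that \textup{(T$_{[p]}$)} holds. Then \eqref{eq:stable} holds for large $p$ if some symmetric $Q$ satisfies:
\begin{enumerate}
\item[\textup{(S.1)}] $Q_{jj}=0$, and $Q_{jl}=-\gamma\sign S^*_{jl}$ on the edges of $F$;
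\item[\textup{(S.2)}] $|Q_{jl}|\le\gamma-1$ on free pairs;
\item[\textup{(L.1)}] $(QU)_{ji}=w(d_i)U_{ji}$ for $(j,i)\in\cE$;
\item[\textup{(L.2)}] $v^\top Qv\le w(d_i)-1/p$ for all unit $v\perp u^i$ supported in $I_i$;
\item[\textup{(L.3)}] $\lambda_{\max}(Q_{J,J})\le w(|J|)-1/p$ for all $J\notin\{I_1,\dots,I_h\}$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pr:nec}
If the true decomposition solves \eqref{eq:P}, there is a symmetric $Q$ with zero diagonal that satisfies \textup{(L.1)} and the following. For $j\notin I_i$, with $d=d_i\ge2$ and $f=(Qu^i)_j/\|u^i\|$,
\begin{equation}\label{eq:nec}
f^2\le w(d+1)\big(w(d+1)-w(d)\big)\qquad\text{and}\qquad |f|\le \frac{w(d)\sqrt d}{d-1}.
\end{equation}
\end{proposition}

\subsection{Incoherence and transversality of random latent variables}

\begin{lemma}[Incoherence]\label{le:G}
Let $D\le p^2$. For a fixed $V$ with $|V|\ge p/\La$, w.o.p.\ for all $i$ and all $j\ne l$:
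\begin{enumerate}
\item[\textup{(G1)}] $d_i=(1+O(\La^{-2}))k_i$ and $\|u^i_V\|^2=(1+O(\La^{-2}))|V|/p$;
\item[\textup{(G2)}] $\sum_{i\in\partial j}U_{li}^2\le\frac{4D}{3p^2\La}+\La^{-2}$ and $\sum_ik_i\ell_iU_{ji}^2U_{li}^2\le\frac D{p^2}+\La^{-2}$.
\end{enumerate}
With probability $1-O(p^{-2})$:
\begin{enumerate}
\item[\textup{(G3)}] $|\cE\cap(J\times\cH)|\le|J|+32|\cH|$ for all $\cH\subset[h]$ and all $J$ with $|J|\le k_+$;
\item[\textup{(G4)}] under Assumption~\ref{as:S}, $|I_i\cap F(j)|\le32$ for all $i,j$.
\end{enumerate}
\end{lemma}

Let $\cG$ be the event that (G1)--(G4) hold, with (G1) imposed for the $O(p)$ nonrandom sets used below. It depends only on $|U|$. We record three consequences.

First, (G3) gives $|I_i\cap I_{i'}|\le64$ for $i\ne i'$.

Second, let $|J|\le k_+$. By (G3) and Hall's theorem, each edge of $\cE\cap(J\times[h])$ can be assigned to one of its ends so that observed variables receive at most one edge and latent variables at most $32$. Hence
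\begin{equation}\label{eq:split}
I_i\cap J=P_i\sqcup P_i',\qquad\text{with the }P_i\text{ pairwise disjoint and }|P_i'|\le32 .
\end{equation}

Third, let $x_n=0$. Cauchy--Schwarz, (G2) and \eqref{eq:split} give
\begin{equation}\label{eq:link}
\sum_{i\in\partial n}\ip{|x|}{|u^i|}^2\le
\begin{cases}
C\|x\|^2/\La&\text{if $x$ has at most $64$ nonzeros in each }I_i,\ i\in\partial n,\\
C\|x\|^2&\text{if $x$ is $k_+$-sparse.}
\end{cases}
\end{equation}

\begin{lemma}\label{le:row}
Let $D\le p^2$. Fix $V$ with $|V|\ge p/\La$, and $l\notin V$. With probability at least $1-p^{-20}$,
\[
\big\|U_{V,\partial l}^\top U_{V,\partial l}-\tfrac{|V|}p\,\Id\big\|\le C/\sqrt\La .
\]
\end{lemma}

\begin{lemma}[Transversality]\label{le:T}
Let $D\le p^2/4$. For a fixed $A$ with $|A|\ge0.95p$, \textup{(T$_A$)} holds with probability $1-O(p^{-0.4})$.
\end{lemma}

\section{Proofs of main theorems}\label{sec:proofs}

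\subsection{Proof of Theorem~\ref{th:yes}}

We construct the matrix $Q$ of Proposition~\ref{pr:suff}. Its other hypotheses follow from Lemmas~\ref{le:G} and~\ref{le:T}, and uniqueness is the case $\hat M=M$ of \eqref{eq:stable}. We work on $\cG$ and put $\sigma^2=(1-\eta)/4$, $w_i=w_\star(d_i)$ and $\hat u^i=u^i/\|u^i\|$.

\paragraph{The leading term.}
Split $[p]$ into $g=\lfloor\log\La\rfloor$ fixed groups $V_1,\dots,V_g$ of nearly equal sizes. Call a pair \emph{open} if it is free and its ends lie in different groups. For each $i$, consider the system
\[
\sum_{l\in I_i:\ (j,l)\text{ open}}(x_j+x_l)U_{li}^2=w_i,\qquad j\in I_i .
\]
Let $\pi_l=(\hat u^i_l)^2$. By (G1) and (G4), the matrix of the system is within $O(1/g)$ of $\Id+\mathbf 1\pi^\top$ as an operator on $\ell_\infty$. The latter has inverse $\Id-\frac12\mathbf 1\pi^\top$. So there is a unique solution, it depends only on $|U|$, and $x_j=w_i(\frac12+O(1/g))$.

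Let $W^i_{jl}=(x_j+x_l)U_{ji}U_{li}$ on open pairs and $W^i_{jl}=0$ elsewhere. Then
\begin{equation}\label{eq:W}
W^iu^i=w_iu^i,\quad \|W^i-w_i\hat u^i\hat u^{i\top}\|\le \frac{Cw_i}g,\quad
\|W^i\|_\infty\le C\La^{-9/2},\quad \sum_i(W^i_{jl})^2\le\sigma^2+o(1).
\end{equation}
The second relation is the Schur test with the vector $|u^i|$, and the last is (G2). Set $Q^L=\sum_iW^i$ and $W^0=0$.

Let $\theta=\La^{-1/4}$. Call $i$ \emph{dominant} for $J$ if $|I_i\cap J|\ge\theta\max(|J|,d_i)$. Let $J_0$ be the union of the sets $I_i\cap J$ over dominant $i$.

\begin{lemma}[Blocks of the leading term]\label{le:blocks}
W.h.p.\ $\|Q^L\|_\infty\le\frac32\sqrt\La$ and, uniformly over $i_0\in\{0,\dots,h\}$ and sets $J$ of size $m\in[k_-,k_+]$,
\[
\|(Q^L-W^{i_0})_{J,J}\|^2\le\mu^2+4\sigma^2\,|J\setminus J_0|\,\ell(m)+o(m\La).
\]
Here $\mu$ is the maximum of $w_i\|u^i_J\|^2$ over dominant $i\ne i_0$, or $0$ if there is none.
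\end{lemma}

\paragraph{Enforcing the equalities.}
Write $\EE_B$ for the expectation over the signs in the rows $B$ of $U$. Define the seminorm
\[
\cN(X)=\max\Big\{\|X\|_\infty,\ \max_{k_-\le m\le k_+}\frac{\|X\|_{(m)}}{\sqrt m},\ \max_{(j,i)\notin\cE}|(XU)_{ji}|\Big\}.
\]
We can afford corrections with $\cN=o(\sqrt\La)$.

\begin{definition}
Let $B\subset[p]$ be fixed, with $|B|\le p/20$. A \emph{$B$-piece} is a matrix $R$ supported on $B^c\times B$ of one of two kinds. Either $R$ is nonrandom, or each column $l$ is a linear form in $(\varepsilon_{li})_{i\in\partial l}$ whose coefficients involve no sign from the rows $B$. Let $R^{\setminus i}$ be $R$ with the terms in $\varepsilon_{li}$, $l\in B$, deleted, and put
\[
\kappa(R)=\max_i\|R^{\setminus i}_{I_i,I_i}\|/\sqrt{k_i}.
\]
\end{definition}

\begin{lemma}[Exact completion]\label{le:comp}
Suppose that $\cG$ and \textup{(T$_{B^c}$)} hold. For every $B$-piece $R$ there is a symmetric $\hat R$, supported on free pairs, such that
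\[
(R-\hat R)U=\EE_B[RU]\ \text{ on }\cE,\qquad \EE_B\,\cN(\hat R)\le C\,\EE_B\,\kappa(R).
\]
\end{lemma}

Cutting $Q^L$ into groups of columns gives one $V_a$-piece $R_a$ for each $a$. By \eqref{eq:W}, column $i$ of $\sum_a\EE_{V_a}[R_aU]$ is $W^iu^i=w_iu^i$.

To bound $\kappa(R_a)$, fix $|U|$ and unit vectors $x,y$ supported in $I_i$. Then $x^\top R_a^{\setminus i}y$ is a sum of independent centered terms, one for each $i'\ne i$. The square of each is at most $64^2\sum_{j,l}x_j^2y_l^2(W^{i'}_{jl})^2$, and these bounds add up to $O(1)$. By Hoeffding's inequality and a net, $\|(R_a^{\setminus i})_{I_i,I_i}\|\le C(\sqrt{d_i}+t)$ with probability at least $1-e^{-t^2}$. Hence $\EE[\kappa(R_a)\mathbf 1_\cG]\le C$.

Next let $Q^S$ equal $-\gamma\sign S^*$ on the edges of $F$ and zero elsewhere. There is a fixed family of $O(\La)$ sets $B$ of size at most $p/20$ such that every pair $(j,l)$, $j\ne l$, lies in some $B^c\times B$: random sets of density $1/40$ will do. So $Q^S$ is a sum of $O(\La)$ nonrandom pieces with disjoint supports. Each has $\EE_B[RU]=0$ and, by (G4), $\kappa(R)\le32\gamma/\sqrt{k_-}\le\La^{-4}$. Moreover $\|Q^S\|\le\gamma k_0=o(\sqrt{k_-\La})$ and $\|Q^SU\|_\infty=o(1)$.

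\paragraph{Repairing local violations.}
Let $t_i^2=(1-\eta/2)\ell_i/2$. The next lemma cancels the entries of $Q^LU$ outside $\cE$ that exceed $t_i$.

\begin{lemma}[Repair]\label{le:clip}
Let $V=V_a$, $B=V_{a+1}$ and $B'=V_{a+2}$, with indices modulo $g$. There is an event $\cZ$ of probability $1-O(1/p)$, depending only on the rows outside $B\cup B'$, with the following property. On $\cG\cap\cZ$ there are matrices $T,T'$, supported on free pairs, such that:
\begin{enumerate}
\item[(i)] $T$ and $T'^\top$ are $B$-pieces, $T'$ is a $B'$-piece, and each has $\EE[\kappa\mathbf 1_{\cG\cap\cZ}]\le1$.
\item[(ii)] On $\cE$ we have $\EE_B[TU]=\EE_B[T'^\top U]=0$ and $\EE_{B'}[T'U]=-T^\top U$.
\item[(iii)] With probability $1-O(1/p)$, the matrix $Q^a=T+T^\top+T'+T'^\top$ satisfies $\|Q^a\|_{(m)}\le\sqrt{m/\La}$ for $m=1$ and for $k_-\le m\le k_+$. On the same event, for all $(j,i)\notin\cE$,
\[
|(Q^aU)_{ji}|\le\La^{-1/2}\ \text{ if }j\notin V,\qquad |((Q^L+Q^a)U)_{ji}|\le t_i+o(\sqrt\La)\ \text{ if }j\in V.
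\]
\end{enumerate}
\end{lemma}

\paragraph{The certificate.}
By Lemma~\ref{le:T}, w.h.p.\ (T$_{B^c}$) holds for all the $O(\La)$ sets $B$ used above. Define
\[
Q=Q^L+Q^S+\sum_{a=1}^gQ^a-\sum_R\hat R,
\]
where $R$ runs over the pieces of $Q^L$, the pieces of $Q^S$, and the $3g$ pieces of Lemma~\ref{le:clip}. On $\cE$ we have $QU=\sum_R\EE_B[RU]+\sum_aT_a^\top U$, whose $(j,i)$ entry is $w_iU_{ji}$. This is (L.1), and (S.1) holds by construction.

For each $B$-piece, the events on which $\hat R$ is defined do not involve the signs in $B$. So Lemma~\ref{le:comp} and Markov's inequality give $\sum_R\cN(\hat R)\le g^2=o(\sqrt\La)$ w.h.p. With Lemmas~\ref{le:blocks} and~\ref{le:clip}, this yields (S.2) and
\begin{equation}\label{eq:Q}
\|Q-Q^L\|_{(m)}=o(w_\star(m))\quad(k_-\le m\le k_+),\qquad
(Q\hat u^i)_j^2\le\Big(1-\frac\eta4\Big)\frac{\ell(d_i)}2\quad(j\notin I_i).
\end{equation}
It remains to check (L.2) and (L.3). Fix a small constant $\xi>0$ and a set $J$ of size $m\in[k_-,k_+]$.

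\paragraph{1st case: $|J\triangle I_i|\le\xi d_i$ for some $i$.}
Drop the index $i$ from $I_i,d_i,w_i,\hat u^i$, and let $J'=I\cup J$. Then $i$ is dominant for $J'$. Any other $i'$ meets $J'$ in $r\le\xi d+64$ points, so $w_{i'}\|u^{i'}_{J'}\|^2\le C\sqrt{r\La}$. Lemma~\ref{le:blocks} with $i_0=i$, \eqref{eq:W} and \eqref{eq:Q} give
\[
Q_{J',J'}=w\hat u\hat u^\top+E,\qquad\|E\|\le\xi'w,\qquad\xi'=C\sqrt\xi .
\]
Let $a=|I\setminus J|$ and $b=|J\setminus I|$. By (L.1), $f=E\hat u$ is supported in $J\setminus I$. By \eqref{eq:Q}, $\|f\|^2\le(1-\eta/4)\,bw^2/(2d)$.

Let $v=\alpha\hat u+z$ be a unit vector supported in $J$, with $z\perp\hat u$. Put $y=\|v_{J\setminus I}\|$ and $s=\|\hat u_{I\setminus J}\|^2$, so that $(\tl-o(1))a/d\le s\le C\xi$. Since $\alpha^2\le(1-s)(1-y^2)$, we have $\|z\|^2\ge s+(1-s)y^2$. Therefore
\begin{align*}
v^\top Qv&\le w-(1-\xi')w\|z\|^2+2\|f\|y\\
&\le w\Big[1-(1-\xi')(\tl-o(1))\frac ad+\frac{1-\eta/4}{(1-\xi')(1-s)}\,\frac b{2d}\Big],
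\end{align*}
where the second line maximizes over $y$. If $J=I$, the first line gives (L.2). Otherwise compare with
\[
w_\star(m)=w\Big[1+\frac{b-a}{2d}+O(\xi)\frac{a+b}d\Big].
\]
Assumption~\ref{as:U} implies $\tl>1/2$. So for small $\xi$ we obtain $v^\top Qv\le w_\star(m)-cw(a+b)/d$, which gives (L.3).

\paragraph{2nd case: $|J\triangle I_i|>\xi d_i$ for all $i$.}
By \eqref{eq:Q}, it suffices to show $\|Q^L_{J,J}\|^2\le(1-c)m\ell(m)$. If no index is dominant, this is Lemma~\ref{le:blocks} with $i_0=0$. Otherwise let $i$ attain $\mu$, and write $r=|I_i\cap J|=xd_i$. We claim that
\begin{equation}\label{eq:flat}
\|\hat u^i_J\|^2\le\sqrt x\,\big(1-c(1-x)\big).
\end{equation}
Enlarge $[\tl,\tu]$ slightly so that it contains all nonzero $d_i(\hat u^i_j)^2$, keeping $\tl(1+1/\tu)>1$. Pick $x_0<\tu^{-2}$ with $\tl(1+\sqrt{x_0})>1$. For $x\le x_0$, use $\|\hat u^i_J\|^2\le\tu x$. For $x\ge x_0$, use
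\[
\|\hat u^i_J\|^2\le1-\tl(1-x)=\sqrt x-(1-\sqrt x)\big(\tl(1+\sqrt x)-1\big).
\]
This proves \eqref{eq:flat}.

Since $i$ is dominant, $\theta\le d_i/m\le1/\theta$, and so $\ell(d_i)=(1+o(1))\ell(m)$. Lemma~\ref{le:blocks} and \eqref{eq:flat} now give
\[
\|Q^L_{J,J}\|^2\le\ell(m)\big[m-cr(1-x)-\eta(m-r)+o(m)\big].
\]
If $m-r\ge\xi m/4$, we are done. If not, then $r\ge m/2$ and $m-r\le\xi d_i/2$. The latter forces $1-x>\xi/2$, and we are done again. \qed

\subsection{Proof of Theorem~\ref{th:no}}

The obstruction already occurs in one row of the certificate. For a set $\cD$ of integers, put $D(\cD)=\sum_ik_i\ell_i\,\PP(d_i\in\cD)$.

\begin{proposition}\label{pr:norow}
Let $D\le p^2$, and fix $\chi>0$ and $\eta'\in(0,1)$. Let $\cD_+,\cD_-$ be nonrandom sets with
\[
D(\cD_+)\ge(1+\eta')\chi p^2/2,\qquad D(\cD_-)\ge p^2/\La .
\]
Then w.h.p.\ no $q\in\RR^p$ with $q_1=0$ satisfies both
\begin{align}
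U_{1i}\ip q{u^i}&\ge\sqrt{d_i\ell(d_i)}\;U_{1i}^2&&\text{for all }i\in\partial1\text{ with }d_i\in\cD_+,\label{eq:plus}\\
\ip q{u^i}^2&\le\chi\ell_i&&\text{for all }i\notin\partial1\text{ with }d_i\in\cD_-.\label{eq:minus}
\end{align}
\end{proposition}

Suppose that the true decomposition is optimal, and take $Q$ from Proposition~\ref{pr:nec}. For $d\in[k_-,k_+]$ let $\rho(d)=w(d)/\sqrt{d\ell(d)}$. We apply Proposition~\ref{pr:norow} to $q=Qe_1/\rho_0$, where $\rho_0=\min_{\cD_+}\rho$. Condition \eqref{eq:plus} then follows from (L.1). The conditions on $Q$ persist when latent variables are discarded. So in (a) and (b) we may assume that $D$ equals the stated lower bound up to $o(p^2)$.

\medskip\noindent(a) Take $\cD_\pm=[k_-,k_+)$. The first bound in \eqref{eq:nec} reads $f^2\le(\frac12+o(1))\ell_i$. So \eqref{eq:minus} holds with $\chi=\frac12+\frac\eta4$, a contradiction.

\medskip\noindent(b) Let $\rho_0$ be the least value with $D(\{\rho\le\rho_0\})\ge p^2/\La$. If $\rho_0=\infty$, then w.h.p.\ some true block has infinite weight. Otherwise take $\cD_-=\{\rho\le\rho_0\}$ and $\cD_+=\{\rho\ge\rho_0\}$, so that $D(\cD_+)=D-o(p^2)$. The second bound in \eqref{eq:nec} gives \eqref{eq:minus} with $\chi=1+\eta/2$, a contradiction.

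\medskip\noindent(c) We use two values of $k_i$. The main one contributes $(1+\eta/2+o(1))p^2/4$ to $D$, and the auxiliary one contributes about $p^2/\sqrt\La$. Let $m_1=4k_-$ and $m_2=\lfloor k_+/4\rfloor$.

Suppose first that $\rho(m_2)\ge4\rho(m_1)$. Take the main value $1.1m_2$ and the auxiliary value $0.9m_1$, with $\cD_+=[m_2,1.2m_2]$ and $\cD_-=[0.8m_1,m_1]$. By monotonicity of $w$, $\rho\le\rho_0/3$ on $\cD_-$. The second bound in \eqref{eq:nec} gives \eqref{eq:minus} with $\chi=1/2$, a contradiction.

Otherwise $w(m_2)/w(m_1)\le4\sqrt{m_2/m_1}$. Fix a small $\xi>0$, and cut $[m_1,m_2]$ into consecutive windows $[d,d']$ with $d'=\lceil(1+\xi)d\rceil$, dropping the remainder. Their number tends to infinity, so one of them satisfies
\[
\log\frac{w(d')}{w(d)}\le\Big(\frac12+o(1)\Big)\frac{d'-d}d .
\]
By Markov's inequality, at least a fraction $\xi$ of the integers $m\in[d,d')$ satisfy $\log\frac{w(m+1)}{w(m)}\le(\frac12+\xi)/d$. Let $\cD_-$ be this set, let $\cD_+=[d,d']$, and take the main value $(d+d')/2$.

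For $m\in\cD_-$, the beta integral gives $\int_{d/2}^{2d}\PP(\mathrm{Bin}(p,k/p)=m)\,\mathrm dk=1-o(1)$. So some $k\in[d/2,2d]$ has $\PP(\mathrm{Bin}(p,k/p)\in\cD_-)\ge\xi^2/2$. Take it as the auxiliary value. On the window, $\rho\le(1+O(\xi))\rho_0$. The first bound in \eqref{eq:nec} therefore gives \eqref{eq:minus} with $\chi=\frac12+O(\xi)$. For small $\xi$ this is again a contradiction. \qed

\section{Conclusion}

The convex program of Vinyes and Obozinski needs neither disjoint neighborhoods nor a low-rank latent effect. With the weights $\sqrt{k\log(p/k)}$ it recovers a random hidden graph up to description length $p^2/4$ and no further, and no nondecreasing weights do better at all scales. For subpolynomial degrees these weights are asymptotically proportional to $\sqrt k$, the choice found empirically in \cite{VO}.

The results describe the optimum of \eqref{eq:P}, a semidefinite program of size $p^{O(k_+)}$. This is quasi-polynomial for polylogarithmic degrees, and we do not claim a polynomial-time algorithm. We also leave open the optimal sample size, degrees above $p^{1/4}$, and the best constant, between $1/4$ and $1/2$, for weights tuned to known degrees.

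\appendix

\section{Supplementary material}

\subsection*{Inequalities used}

We use Hoeffding's inequality and the following results.
\begin{itemize}
\item \emph{Bernstein.} A sum of independent centered variables, each bounded by $b$ and with total variance $v$, has absolute value at most $\sqrt{2vt}+bt$ with probability at least $1-2e^{-t}$.

\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{Tr}. Let $0\preceq X_l\preceq b\,\Id$ be independent matrices of size $n$, with $\sum_l\EE X_l\succeq\mu\,\Id$. For $0<t<1$,
\[
\PP\Big(\lambda_{\min}\Big(\sum_lX_l\Big)\le t\mu\Big)\le n\exp\big(-(1-t+t\log t)\mu/b\big).
\]

\item \emph{Decoupling} \cite[Section 6.1]{V}. For vectors $x_{ef}$, any seminorm and $q\ge1$, the $L^q$ norm of $\sum_{e\ne f}\varepsilon_e\varepsilon_fx_{ef}$ is at most $4$ times that of $\sum_{e\ne f}\varepsilon_e\varepsilon'_fx_{ef}$, where $\varepsilon'$ is an independent copy of $\varepsilon$. By Jensen's inequality, $\varepsilon'$ may then be replaced by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$.

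\item \emph{Gaussian matrices} \cite[Corollary 2.2 and Lemma 2.5]{BBvH}. Let $X$ be a centered Gaussian matrix with both dimensions at most $n$. Put $\varsigma^2=\max(\|\EE XX^\top\|,\|\EE X^\top X\|)$, and let $v^2$ be the norm of the covariance matrix of its entries. Then $\|X\|\le C(\varsigma+v\log^{3/2}n+vt)$ with probability at least $1-e^{-t^2}$.

\item \emph{Kolmogorov's lower bound} \cite[Lemma 8.1]{LT}. If $\|x\|=1$, $t\to\infty$ and $t\|x\|_\infty\to0$, then $\PP(\sum_e\varepsilon_ex_e>t)\ge\exp(-(1+o(1))t^2/2)$.
\end{itemize}

\subsection*{Proof of Proposition~\ref{pr:suff}}

Let $\Delta=\|\hat M-M\|_1$. At a point that is feasible for $\hat M$, the objective equals
\[
-\ip Q{\hat M}+\Big[\gamma\sum_{j\ne l}|S_{jl}|+\ip QS\Big]+\Big[\sum_I\ip{w(|I|)\Id-Q}{L_I}\Big].
\]
Both brackets are nonnegative, and they vanish at the true decomposition. Compare an optimum with the feasible point $(S^*+\hat M-M,(L^*_I))$. Since $\|Q\|_\infty\le\gamma$, the brackets at the optimum add up to at most $2\gamma\Delta$.

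Write $\hat L_{I_i}-L^*_{I_i}=y^i{u^i}^\top+u^i{y^i}^\top+E_{I_i}$, where $y^i$ is supported in $I_i$ and $E_{I_i}\succeq0$ is the compression of $\hat L_{I_i}$ to $(u^i)^\perp$. For all other $I$ put $E_I=\hat L_I$. By (S.2) and (L.1)--(L.3),
\[
\|\cP\hat S\|_1+\frac1p\sum_I\tr E_I\le2\gamma\Delta .
\]
The constraint gives $\cA_{[p]}Y=\cP(\hat S-(\hat M-M)-\sum_IE_I)$, so $\|Y\|_F\le Cp\gamma\Delta$. Hence each block error, and also their sum $\hat S-S^*-(\hat M-M)$, has Frobenius norm at most $Cp^2\gamma\Delta$. \qed

\subsection*{Proof of Proposition~\ref{pr:nec}}

After eliminating $S$, problem \eqref{eq:P} minimizes a finite convex function over a product of semidefinite cones. The subgradient condition yields a symmetric $Q$ with zero diagonal such that $Q_{J,J}\preceq w(|J|)\Id$ for all $J$. Complementary slackness gives (L.1).

Let $u=u^i/\|u^i\|$. In the orthonormal pair $(u,e_j)$, $Q$ has the matrix $\left(\begin{smallmatrix}w(d)&f\\f&0\end{smallmatrix}\right)$, which must be at most $w(d+1)\Id$. This is the first bound.

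For $l\in I_i$, the vectors $v=u-u_le_l\pm u_le_j$ are $d$-sparse. Hence
\[
0\le v^\top(w(d)\Id-Q)v=2w(d)u_l^2\mp2u_l(f-u_lQ_{jl}),
\]
that is, $|f-u_lQ_{jl}|\le w(d)|u_l|$. Summing over $l\in I_i$ gives $(d-1)|f|\le w(d)\sqrt d$. \qed

\subsection*{Proof of Lemma~\ref{le:G}}

(G1) and (G2) follow from Bernstein's inequality, since $k_-\ge\La^{10}$ and $\sum_ik_i\le4D/(3\La)$. Note that $h\le p^2$. (G4) fails with probability at most $p^3(k_0k_+/p)^{33}$.

If (G3) fails, take a violating pair with $J$ minimal. Let $|J|=m$ and $|\cH|=n$, and let $t$ be the number of edges between them. Every $j\in J$ has at least two neighbors in $\cH$, so $m\le t/2$. Also $n<t/32$. The expected number of such configurations is at most
\[
\Big(\frac{3p}m\Big)^mp^{2n}\Big(\frac{3mn}t\Big)^t\Big(\frac{k_+}p\Big)^t
\le\Big(\sqrt{3p/m}\;p^{1/16}\,\frac{mk_+}p\Big)^t\le\big(\sqrt3\,p^{-1/16}\big)^t .
\]
The sum over $t>32$ and $m,n\le t$ is $O(p^{-2})$. \qed

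\subsection*{Proof of Lemma~\ref{le:row}}

Condition on $|U|$ satisfying (G1) and (G2), and let $X=U_{V,\partial l}$. Its rows have squared norm at most $C/\La$. The diagonal of $X^\top X$ is controlled by (G1). Let $N$ be the operator norm of the off-diagonal part, so that $\|X\|\le2+N$.

By decoupling, $\|N\|_{L^q}\le C\big\|\|X^\top G\|\big\|_{L^q}$, where $G$ has independent Gaussian entries of variances $X_{ji}^2$. Given $X$, the matrix $X^\top G$ has $\varsigma\le C(1+\|X\|)/\sqrt\La$ and $v\le C\|X\|/\sqrt{k_-}$. For $q=21\La$ we get
\[
\|N\|_{L^q}\le C\La^{-1/2}(1+\|N\|_{L^q}).
\]
So $\|N\|_{L^q}\le C/\sqrt\La$, and Markov's inequality concludes. \qed

\subsection*{Proof of Lemma~\ref{le:T}}

Let $\cA^0Y$ be the off-diagonal part of $YU_A^\top+U_AY^\top$. Row $j$ of $YU^\top$ involves only the columns $\partial j$ of $U$. Lemma~\ref{le:row}, with $V=[p]\setminus\{j\}$, therefore gives $\|\cA^0\|\le C$. Likewise, (G4) and \eqref{eq:link} give $\|U_{F(j),\partial j}\|^2\le C/\La$, so $\|\cA^0-\cA_A\|\le C/\sqrt\La$. It suffices to bound $\cA^0$ from below.

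Split $A$ into $20$ nearly equal parts, and let $V$ be one of them. Decompose the columns of $Y_V$ as $y^i_V=c^i_Vu^i_V+z^i$, with $z^i\perp u^i_V$. For $l\in A\setminus V$, let $\Pi_l$ be the projection of $\RR^V$ onto the orthogonal complement of $\{u^i_V:i\in\partial l\}$. On $V$, column $l$ of $\cA^0Y$ equals $\sum_{i\in\partial l}(U_{li}y^i_V+Y_{li}u^i_V)$. Hence
\[
\|\cA^0Y\|_F^2\ge\sum_{l\in A\setminus V}\Phi_l(z),\qquad\Phi_l(z)=\Big\|\Pi_l\sum_iU_{li}z^i\Big\|^2 .
\]

Let $G_l$ be the event that Lemma~\ref{le:row} holds for $(V,l)$ and that the first bound of (G2) holds for $(j,l)$ and $(l,j)$, for all $j\in V$. It depends only on $U_V$ and on row $l$ of $|U|$. Condition on $U_V$. With probability $1-O(p^{-2})$ we have $\PP(G_l^c\mid U_V)\le p^{-10}$ for all $l$, the sets $I_i\cap V$ have pairwise intersections of size at most $64$, and $z=(z^i)_i$ ranges over a space of dimension at most $p^2$.

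The quadratic forms $\Phi_l\mathbf 1_{G_l}$ are now independent. By Cauchy--Schwarz in each row, (G2) and $D\le p^2/4$, each is at most $0.34\|z\|^2/\La$. On $G_l$, for $i\in\partial l$,
\[
\|z^i-\Pi_lz^i\|^2\le C\sum_{i'\in\partial l\setminus\{i\}}\ip{u^{i'}}{z^i}^2\le C\|z^i\|^2/\La .
\]
Averaging first over the signs of row $l$, we obtain
\[
\EE[\Phi_l(z)\mathbf 1_{G_l}\mid U_V]=\sum_i\EE\big[U_{li}^2\|\Pi_lz^i\|^2\mathbf 1_{G_l}\mid U_V\big]\ge(1-o(1))\|z\|^2/p .
\]
Matrix Chernoff applies with $\mu=0.9$, $b=0.34/\La$ and $t=0.01$. It gives $\|z\|\le C\|\cA^0Y\|_F$ for all $Y$, except with probability $p^{2-2.4}$.

Let $Y'$ have columns $\sum_Vc^i_Vu^i_V$. We have shown that $\|Y-Y'\|_F\le C\|\cA^0Y\|_F$, and hence that $\|\cA^0Y'\|_F\le C\|\cA^0Y\|_F$. For distinct parts $V,V'$, the $(V,V')$ block of $\cA^0Y'$ is $\sum_i(c^i_V+c^i_{V'})u^i_V{u^i_{V'}}^{\!\top}$. Apply Lemma~\ref{le:row} to each of its columns. Its squared Frobenius norm is at least $c\sum_i(c^i_V+c^i_{V'})^2$. The pairwise sums over three parts determine each $c^i_V$, so $\|Y'\|_F\le C\|\cA^0Y\|_F$. \qed

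\section{Technical lemmas from the proof of Theorem~\ref{th:yes}}

\subsection*{Proof of Lemma~\ref{le:blocks}}

Condition on $|U|$ in $\cG$. The $W^i$ are then independent and centered. The entrywise bound follows from \eqref{eq:W} and Hoeffding's inequality.

\emph{Counting.} Fix $m$. For $|J|=m$, let $\cH=\{i:|I_i\cap J|>\La\}$. By (G3), $|\cH|\le2m/\La$, and there are at most $2/\theta$ dominant indices. Each of those has degree at most $m/\theta$. So, once they are chosen, there are at most $2^{2m/\theta^2}$ possibilities for $J_0$.

Consider the vectors $v$ of the unit ball of $\RR^J$ with coordinates in $\La^{-1}m^{-1/2}\mathbb Z$. There are at most $(C\La)^m$ of them, and they form a $1/\La$-net. It therefore suffices to bound $|v^\top(Q^L-W^{i_0})v|$ for such $v$.

Altogether there are $e^{O(m\sqrt\La)}$ possible tuples $(i_0,\cH,J_0,v_{J_0})$. Since $\binom p{m'}\le e^{m'\ell(m)+m}$ for $m'\le m$, there are $e^{m'\ell(m)+O(m\sqrt\La)}$ tuples $(i_0,J,v)$ with $|J\setminus J_0|=m'$.

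\emph{Large entries.} Write $vv^\top=N^{\rm big}+N^0+N^1$. The matrix $N^{\rm big}$ holds the entries of absolute value above $\La/\sqrt m$, and $N^0$ holds the remaining entries in $J_0\times J_0$. With $\alpha=\|v_{J_0}\|^2$, we have $\|N^1\|_F^2\le1-\alpha^2$. Since $\|N^{\rm big}\|_1\le\sqrt m/\La$, the entrywise bound shows that $N^{\rm big}$ contributes $o(\sqrt m)$.

\emph{Indices outside $\cH$.} For $N\in\{N^0,N^1\}$, consider the sum of $\ip N{W^i}$ over $i\notin\cH\cup\{i_0\}$. By \eqref{eq:W}, its variance is at most $2(\sigma^2+o(1))\|N\|_F^2$. Each term is at most
\[
\La^2\cdot\La m^{-1/2}\cdot C\La^{-9/2}=C\La^{-3/2}m^{-1/2}.
\]
For $N^0$ the sum is determined by a tuple of the first kind, and for $N^1$ by one of the second kind. By Bernstein's inequality and union bounds, w.h.p.\ the two sums together always have absolute value at most
\begin{equation}\label{eq:light}
2\sigma\sqrt{(1-\alpha^2)\,m'\ell(m)}+o(\sqrt{m\La}).
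\end{equation}

\emph{Indices in $\cH$.} Their contribution is at most $\sum_{i\in\cH\setminus\{i_0\}}|v|^\top|W^i||v|$, which we split using \eqref{eq:split}.

The blocks $P_i\times P_i$ give at most $(1+o(1))\sum_iw_i\|u^i_J\|^2\|v_{P_i}\|^2$. Dominant indices contribute at most $(1+o(1))\mu\alpha$ to this, and $\mu\le C\sqrt{m\La}$. Any other index has $|I_i\cap J|^2\le\theta md_i$, and so $w_i\|u^i_J\|^2\le C\sqrt{\theta m\La}$.

The blocks $P_i\times P_i'$ and their transposes give at most $C\La^{-9/2}\|v\|_1=o(\sqrt m)$, because the $P_i$ are disjoint.

By Cauchy--Schwarz and \eqref{eq:W}, the blocks $P_i'\times P_i'$ give at most
\[
32\sqrt{|\cH|}\Big(\sum_{j,l}v_j^2v_l^2\sum_i(W^i_{jl})^2\Big)^{1/2}=o(\sqrt m).
\]

So $\cH$ contributes at most $\mu\alpha+o(\sqrt{m\La})$. Add \eqref{eq:light}, and use $\mu\alpha+\nu\sqrt{1-\alpha^2}\le\sqrt{\mu^2+\nu^2}$. \qed

\subsection*{Proof of Lemma~\ref{le:comp}}

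Let $A=B^c$ and $\cA=\cA_A$. For symmetric $X$ supported on the free pairs of $A\times A$, the adjoint $\cA^*X$ is the restriction of $2XU$ to $\cE$. Let $\Xi$ be the restriction of $RU-\EE_B[RU]$ to $\cE$. It vanishes on the rows $B$. Set
\[
\hat R=\mathcal S\,\Xi,\qquad\mathcal S=2\cA(\cA^*\cA)^{-1}.
\]
This gives the required identity. Neither $\mathcal S$ nor the seminorm $\cN\circ\mathcal S$ depends on the signs in $B$.

Column $i$ of $\Xi$ is $(R^{\setminus i}u^i)_{I_i}$. So $\Xi$ is either a linear form or a quadratic form without diagonal in those signs. By decoupling and Jensen's inequality, $\EE_B\,\cN(\mathcal S\Xi)\le C\,\EE\,\cN(\mathcal S\Xi')$, where $\Xi'$ is obtained by replacing the signs of the factor $u^i$ by independent Gaussians.

Given $R$, the columns of $\Xi'$ are independent, and $\Xi'$ has covariance at most $\tu\kappa(R)^2\Id$. By (T$_A$), $\mathcal S\mathcal S^*\preceq C\cA\cA^*$. The expectation of a seminorm of a centered Gaussian vector increases with its covariance. Hence
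\[
\EE_B\,\cN(\hat R)\le C\,\EE_B\,\kappa(R)\cdot\EE\,\cN(\cA G),
\]
with $G$ standard Gaussian on $\cE\cap(A\times[h])$.

It remains to show that $\EE\,\cN(\cA G)\le C$. Write $\cA G=X+X^\top$ with $X=\cP(GU_A^\top)$. Let $x,y$ be $m$-sparse unit vectors, $m\le k_+$, with $y$ supported in $J$. Split
\[
x^\top Xy=\sum_{(j,l)\text{ free},\ l\in A}\ \sum_i x_jG_{ji}U_{li}y_l
\]
according to whether $l\in P_i$ or $l\in P'_i$ in \eqref{eq:split}.

The first part is at most $C\|y\|_1\max_i\|Ge_i\|/\sqrt{k_i}$. The maximum has bounded expectation, and $\|y\|_1\le\sqrt m$. For fixed $J$, the second part is a Gaussian bilinear form whose variance is at most $C/\La$ by (G2). A union bound over $e^{O(m\La)}$ supports and net points gives $\EE\max_m\|X\|_{(m)}/\sqrt m\le C$.

Finally, let $(j,i)\notin\cE$. Then $(XU)_{ji}$ has variance at most $\sum_{i'\in\partial j}\ip{|u^i|}{|u^{i'}|}^2$, and $(X^\top U)_{ji}$ has variance at most $\sum_lU_{li}^2\sum_{i'\in\partial l}U_{ji'}^2$. Both are $O(1/\La)$, by \eqref{eq:link} and (G2). There are at most $p^3$ such pairs, so the maximum has bounded expectation. \qed

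\subsection*{Proof of Lemma~\ref{le:clip}}

Let $A=(B\cup B')^c$ and $\delta=\La^{-3}$.

\emph{Step 1: locating the violations without the rows $B\cup B'$.}
For $j\in V$ define the vector $q^j$ by
\[
q^j_l=\sum_i\sqrt{k_i\ell_i}\,U_{ji}U_{li}\quad\text{if $l\in A$ and $(j,l)$ is open},\qquad q^j_l=0\quad\text{otherwise}.
\]
For $j\in V$ and $i\notin\partial j$, put $X_{ji}=\ip{q^j}{u^i}$ and $Z_{ji}=X_{ji}\mathbf 1\{|X_{ji}|>t_i\}$. All other entries of $Z$ are zero. So $Z$ depends only on $U_A$ and vanishes on $\cE$. We have
\[
(Q^LU)_{ji}-X_{ji}=\sum_{i'\in\partial j}U_{ji'}\sum_{l\in I_i\cap I_{i'}}c_{i'l}U_{li'}U_{li},\qquad
|c_{i'l}|\le C\sqrt{k_{i'}\ell_{i'}}\,(g^{-1}+\mathbf 1_{l\notin A}),
\]
where the $c_{i'l}$ involve no signs. This is a linear form in the signs of row $j$. On $\cG$ its squared coefficients add up to $O(1/g)$. For $X_{ji}$ itself they add up to $O(1)$. So, with probability $1-O(p^{-2})$, for all such $(j,i)$,
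\begin{equation}\label{eq:X}
|(Q^LU)_{ji}-X_{ji}|\le C\sqrt{\La/g},\qquad|X_{ji}|\le C\sqrt\La .
\end{equation}

\emph{Step 2: violations are rare.}
Let $\cZ$ be the event that
\begin{equation}\label{eq:Z}
\|Z\|_\infty\le C\sqrt\La,\qquad\|Ze_i\|^2\le\delta^2k_i\ \text{ for all }i,\qquad\|Z^\top x\|^2\le\delta^2p\|x\|^2\ \text{ for all $k_+$-sparse }x.
\end{equation}
Fix a constant $n$ and distinct $j_1,\dots,j_n\in V$. Let $q=\pm q^{j_1}\pm\dots\pm q^{j_n}$, with fixed signs.

Given these $n$ rows, the coordinates $q_l=\sum_i\beta_{il}U_{li}$ are independent and centered, with $|\beta_{il}|\le C\sqrt\La$. Bernstein's inequality in the $n$ rows gives $\sum_i\beta_{il}^2\le(1+o(1))n\sigma^2p$ w.o.p. A second application gives $\|q\|_\infty\le\La$ w.o.p. Hoeffding's inequality for the variables $\min(q_l^2,\La^2)$ then gives $\|q\|^2\le(1+o(1))n\sigma^2p$ w.o.p.

The vector $q$ is determined by the columns of $U$ adjacent to $j_1,\dots,j_n$. Given those, the other columns are independent and keep their law outside $V$. Suppose that the bounds above hold for all $2^n$ sign choices. If all the $Z_{j_ri}$ are nonzero, then $\ip q{u^i}>nt_i$ for one of these choices. Since $t_i^2/(2\sigma^2)\ge(1+\eta/2)\ell_i$, Bernstein's inequality bounds the conditional probability of this by
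\begin{equation}\label{eq:tuple}
2^{n+1}\exp\Big(-(1-o(1))\frac{nt_i^2}{2\sigma^2}\Big)\le\big(k_i\,p^{-1-\eta/4}\big)^n .
\end{equation}

Take $n=1$ and $n=2$, and use the independence of the columns. W.o.p.\ each row of $Z$ has at most $2p^{1-\eta/4}$ nonzero entries, and any two rows share at most $2k_+$ of them. With \eqref{eq:X}, this gives $\|Z^\top x\|^2\le C\La(p^{1-\eta/4}+k_+^2)\|x\|^2$ for $k_+$-sparse $x$.

Next take $n=\lceil16/\eta\rceil$. By \eqref{eq:tuple} and Markov's inequality for the $n$th factorial moment, column $i$ has more than $k_i\La^{-8}$ nonzero entries with probability at most $(2\La^8p^{-\eta/4})^n+p^{-\omega(1)}\le p^{-3}$. Hence $\PP(\cZ)=1-O(1/p)$.

In the remaining steps we work on $\cG\cap\cZ$. Constants are chosen so that each estimate fails there with probability at most $p^{-10}$.

\emph{Step 3: cancelling the violations.}
Define the $B$-piece
\[
T=-\tfrac p{|B|}\,\cP(ZU_B^\top).
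\]
The entry $\EE_B[TU]_{ji}$ is a multiple of $Z_{ji}$, so it vanishes on $\cE$.

The matrix $U_B$ is independent of $Z$. For a fixed $k_+$-sparse unit vector $x$ and a fixed $y$, Bernstein's inequality and \eqref{eq:Z} give, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
|x^\top ZU_B^\top y|\le C\delta\big(\sqrt t\,\|y\|+t\|y\|_\infty\big).
\end{equation}
Take a union bound over the $y\in\{0,\pm1\}^p$ with $n\le k_+$ nonzeros and over a net of $n$-sparse unit vectors $x$. The left side is then at most $C\delta n\La$. Cutting $x$ into pieces gives the bound $C\delta\La\sqrt{mn}$ for $m$-sparse unit $x$ with $m\ge n$.

An $m$-sparse unit vector with sorted absolute values $y^*_1\ge y^*_2\ge\dots$ is a combination of such sign vectors with coefficients $y^*_n-y^*_{n+1}$. Moreover $\sum_n(y^*_n-y^*_{n+1})\sqrt n\le C\sqrt\La$. Thus $\|ZU_B^\top\|_{(m)}\le C\La^{-3/2}\sqrt m$ for $m\le k_+$. Applying $\cP$ changes this norm by at most $k_0\|ZU_B^\top\|_\infty$. Therefore
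\[
\|T\|_{(m)}\le Cg\La^{-3/2}\sqrt m\qquad\text{for }m=1\text{ and for }k_-\le m\le k_+ .
\]
The same argument bounds every $T^{\setminus i}$, so $\kappa(T)=o(1)$.

For $j\in V$, apply \eqref{eq:bern} to the columns other than $i$, with $x=e_j$ and $y=u^i_{B\setminus F(j)}$. This gives $(TU)_{ji}=-(1+o(1))Z_{ji}+o(1)$. For $l\in B$, apply it with $x=u^i_{V\setminus F(l)}$ and $y=e_l$. This gives $|(T^\top U)_{li}|\le Cg\La^{-2}$.

\emph{Step 4: cancelling the effect of $T^\top$ on $\cE$.}
For $l\in B$,
\[
(T^\top U)_{li}=\sum_{i'\ne i}\Gamma^l_{i'i}U_{li'},\qquad\Gamma^l_{i'i}=-\tfrac p{|B|}\ip{Ze_{i'}}{u^i_{V\setminus F(l)}} .
\]
The term $i'=i$ is absent because $Z$ vanishes on $\cE$. Let $B'(l,i')=B'\setminus(I_{i'}\cup F(l))$. For $l\in B$ and $n\in B'$, define
\[
T'_{ln}=\sum_{i\in\partial l}z^{in}_lU_{ni},\qquad
z^{in}_l=-\sum_{i'\ne i}\Gamma^l_{i'i}U_{li'}\,\frac{\mathbf 1\{n\in B'(l,i')\}}{\|u^i_{B'(l,i')}\|^2}.
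\]
On $\cG$ the denominators are at least $1/(2g)$. Then $T'$ is a $B'$-piece and $T'^\top$ is a $B$-piece. The normalization gives $\EE_{B'}[T'U]=-T^\top U$ on $\cE$. In $\EE_B[T'^\top U]_{ni'}$ only the terms containing $U_{li'}$ survive, and they vanish when $n\in I_{i'}$. This proves (ii).

By \eqref{eq:Z}, $\sum_{i'}(\Gamma^l_{i'i})^2\le Cg^2\delta^2p$ and $(\Gamma^l_{i'i})^2\le Cg^2\delta^2k_{i'}$. Bernstein's inequality in row $l$ gives $\sum_{i'}(\Gamma^l_{i'i}U_{li'})^2\le Cg^2\delta^2\La$. Hoeffding's inequality in the signs of that row then gives $|z^{in}_l|\le\delta':=Cg^2\La^{-2}$.

Now fix everything except the signs in $B'$. Let $x$ be a $k_+$-sparse unit vector supported in $B$, and let $y$ be a unit vector. Then $x^\top T'y$ is a linear form in those signs. By \eqref{eq:link}, its squared coefficients add up to at most
\[
C\delta'^2\sum_{n\in B'}y_n^2\sum_{i\in\partial n}\ip{|x|}{|u^i|}^2\le C\delta'^2 .
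\]
A union bound gives $\|T'\|_{(m)}\le C\delta'\sqrt{m\La}$ for $m\le k_+$. The choice $x=u^i_B$, $y=e_n$ gives $\|T'^\top U\|_\infty\le C\delta'\sqrt\La$. If $i\notin\partial l$, row $l$ of $T'$ does not involve the signs of $u^i_{B'}$, so $|(T'U)_{li}|\le C\delta'\La$.

The same proof applies when the terms with one given value of $i$, or of $i'$, are deleted. Hence $\kappa(T')$ and $\kappa(T'^\top)$ are $o(1)$.

On $\cG\cap\cZ$ the three values of $\kappa$ never exceed $p^6$, so the exceptional events contribute $o(1)$ to their expectations. This proves (i). Statement (iii) follows from the bounds of Steps 3 and 4, from \eqref{eq:X}, and from $|X_{ji}-Z_{ji}|\le t_i$. \qed

\section{Proof of Proposition~\ref{pr:norow}}

We show that \eqref{eq:plus} forces $q$ to have a large norm on its moderate coordinates, and that no such vector satisfies \eqref{eq:minus}.

\emph{An upper bound on $\|q\|$.}
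Let $\cH=\{i\notin\partial1:d_i\in\cD_-,\ \frac12\le\|u^i\|^2\le2\}$ and $\pi_i=\PP(i\in\cH)$. The assumption on $\cD_-$ gives
\begin{equation}\label{eq:pi}
\sum_ik_i\pi_i\ge\frac{p^2}{2\La^2},\qquad\text{hence}\qquad\nu:=\sum_i\pi_i\ge p^{3/2}.
\end{equation}
By symmetry, the mean of $\sum_{i\in\cH}u^i{u^i}^\top$ on $e_1^\perp$ is a multiple of the identity, and this multiple is at least $\nu/(2p)$. By matrix Chernoff, w.h.p.\ the sum is at least $\frac\nu{4p}\Id$ on $e_1^\perp$. Also $|\cH|\le2\nu$ w.h.p. So \eqref{eq:minus} implies $\|q\|^2\le Cp\La$.

Let $\bar q$ be $q$ rounded to $p^{-1}\mathbb Z^p$. It takes one of $e^{O(p\La)}$ values. Let $q'$ be $\bar q$ with the entries of absolute value above $\La^3$ set to zero. At most $Cp\La^{-5}$ entries are removed.

\emph{A lower bound on $\|q'\|$.}
With sums over the $i\in\partial1$ such that $d_i\in\cD_+$, put
\[
y=\sum_i\sqrt{k_i\ell_i}\,U_{1i}\,u^i_{[p]\setminus\{1\}},\qquad\Sigma=\sum_ik_i\ell_iU_{1i}^2 .
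\]
Since $\PP(d_i=d\mid1\in I_i)=\frac d{k_i}\PP(d_i=d)$, Bernstein's inequality gives $\Sigma=(1+o(1))D(\cD_+)/p$ w.h.p. Lemma~\ref{le:row} gives $\|y\|^2\le(1+o(1))\Sigma$. Hoeffding's inequality and (G2) give $\|y\|_\infty\le C\sqrt\La$.

By \eqref{eq:plus} and (G1), $\ip qy\ge(1-o(1))\Sigma$. On the other hand,
\[
|\ip{q-q'}y|\le C\sqrt{p\La}\cdot\sqrt{p\La^{-5}}\cdot\sqrt\La+C=o(p).
\]
Cauchy--Schwarz therefore yields
\begin{equation}\label{eq:big}
\|q'\|^2\ge(1+\eta'/2)\,\chi p/2 .
\end{equation}

\emph{The union bound.}
Fix a grid vector $\bar q$ with $\bar q_1=0$ that satisfies \eqref{eq:big}. The terms of $v_i=\sum_lq_l'^2U_{li}^2$ are nonnegative and at most $C\La^{-4}$. So $v_i\ge(1+\eta'/3)\chi/2$ w.o.p.

Condition on such a value of $|u^i|$; this also decides whether $i\in\cH$. Apply Kolmogorov's bound with $t^2=2\ell_i/(1+\eta'/4)$. It shows that $\ip{q'}{u^i}>\sqrt{\chi\ell_i}+1$ with probability at least $p^{c}k_i/p$. Independently, $\ip{\bar q-q'}{u^i}\ge0$ with probability at least $\frac12$.

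The columns of $U$ are independent. By \eqref{eq:pi}, the probability that no $i\in\cH$ has $\ip{\bar q}{u^i}>\sqrt{\chi\ell_i}+1$ is at most
\[
\exp\Big(-\tfrac12\,p^{c-1}\sum_ik_i(\pi_i-p^{-10})\Big)\le\exp\Big(-\frac{p^{1+c}}{5\La^2}\Big).
\]
This beats the number $e^{O(p\La)}$ of grid vectors. Since $|\ip{q-\bar q}{u^i}|<1$ for $i\in\cH$, w.h.p.\ no $q$ satisfies both \eqref{eq:plus} and \eqref{eq:minus}. \qed

\end{document}
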